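# Safe Discount Factors for Biased Natural Actor-Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much average reward a biased discounted natural actor-critic can lose while it learns. We consider finite MDPs with rewards in $[0,1]$, an exact critic, and infinitesimal steps. For softmax policies over aggregated states, with a fixed number $n$ of parameters and a large mixing time $\tau$, the worst-case loss is $\min\{1,(1-\gamma)\tau^{1+n/2}\}$ up to logarithmic factors. The upper bound does not depend on the number of states, and it extends to analytic policies on compact parameter sets. We also show that keeping the loss below a small constant can require $1/(1-\gamma)=n^{\Omega(n)}$, even with mixing time one and polynomially many states.

## 1. Introduction

Natural actor-critics such as NAC-LSTD (Peters & Schaal, 2008) discount rewards in the critic, but do not discount the states at which the actor is updated. Thomas (2012) identified this bias, argued that the algorithms are better viewed as average reward algorithms, and asked how $\gamma$ should then be selected. The standard advice is to set the horizon $H=1/(1-\gamma)$ according to the mixing time $\tau$, which governs the error of one update.

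We show that a whole run obeys a different law. With an exact critic and infinitesimal steps, an unbiased algorithm never gives back reward that it has gained. We call a horizon *safe* if the biased algorithm has this property up to a fixed tolerance. For softmax policies over aggregated states with a fixed number $n$ of parameters, we prove that the worst-case safe horizon is $\tau^{1+n/2}$, up to logarithmic factors. Every parameter therefore costs a factor of $\sqrt\tau$. Below this horizon, a run can move from a nearly optimal policy to a nearly pessimal one and stay there.

Fast mixing does not remove the dependence on $n$. We construct MDPs with $\tau=1$ and $O(n^4)$ states on which the average reward oscillates forever with constant amplitude, although $1-\gamma=n^{-\Omega(n)}$. For a small fixed tolerance and large $n$, the safe horizon is $(n\tau)^{\Theta(n)}$, uniformly in $\tau$. In contrast, truncating undiscounted returns after $O(n\tau\log(2n\tau))$ steps is safe.

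## 2. Problem

We consider continuing MDPs with finitely many states and actions, and rewards $r_t\in[0,1]$ determined by $s_t$ and $a_t$. A parameterized policy $\mu_\theta$, with $\theta\in\Theta\subseteq\mathbb R^n$, gives positive probability to each admissible action. It induces a transition matrix $P_\theta$ on states.

For an integer $\tau\ge1$, the MDP is *$\tau$-mixing* if, for every $\theta\in\Theta$, any two rows of $P_\theta^\tau$ are within total variation distance $1/2$. There is then a unique stationary distribution $\bar d^\theta$. The objective is the average reward, $\bar J(\theta)$.

Our main policy class is *aggregated softmax*. The states are partitioned into groups, and all states in a group share their admissible actions and one softmax distribution over them. A group with $k$ actions has $k-1$ free parameters, and $n$ is the total number of free parameters.

Our upper bound covers a larger class. We call $\mu$ *regular with width $D\ge1$* if $\Theta$ lies in a cube of side $D$, and each $\mu_\theta(s,a)$ extends holomorphically to $\{z\in\mathbb C^n:\operatorname{dist}(z,\Theta)<1\}$, with

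$$\sum_a\mu_z(s,a)=1,\qquad \sum_a|\mu_z(s,a)|\le \exp\big(2\|\operatorname{Im}z\|^2\big).\tag{1}$$

Norms are Euclidean unless marked. The following policies are regular.

* **Aggregated softmax**, with $D=\pi/2$ after a change of coordinates, and with no bound on the logits. Write the probabilities in a group as $\cos^2\theta_1,\ \sin^2\theta_1\cos^2\theta_2,\ \dots,\ \prod_i\sin^2\theta_i$, where $\theta_i\in(0,\pi/2)$. Equation 1 follows from $|\cos z|^2+|\sin z|^2=\cosh(2\operatorname{Im}z)$.
* **Log-linear policies** with features $\|\phi_{sa}\|\le1$ and parameters in a cube of side $D$. At $z=\theta+iy$, the second sum in Equation 1 equals $|\sum_a\mu_\theta(s,a)\exp(iy\cdot\phi_{sa})|^{-1}\le(1-\|y\|^2/2)^{-1}$.
* **Positive real-analytic policies on a compact set**, after rescaling $\theta$ by a factor that depends on $\mu$. The second sum is smooth and even in $y$, and equals one at $y=0$.

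The symbol $C$ denotes an absolute constant that may change from line to line.

## 3. Policy Gradient

Let $\psi_{sa}=\nabla_\theta\log\mu_\theta(s,a)$, and write $\psi_t=\psi_{s_ta_t}$ along a stationary trajectory. Let $F=\mathrm E[\psi_0\psi_0^\top]$ be the Fisher information matrix, and let $Q^\theta$ be the discounted state-action value function. With an exact critic, the biased algorithms select a direction $w$ satisfying

$$Fw=g_\gamma,\qquad g_\gamma=\sum_{s,a}\bar d^\theta(s)\mu_\theta(s,a)Q^\theta(s,a)\psi_{sa}=\sum_{j\ge0}\gamma^j\,\mathrm E[\psi_0r_j].\tag{2}$$

This is Equation 16 of Thomas (2012). At $\gamma=1$ the last sum is $\nabla\bar J$ (Sutton et al., 2000), and $w$ is the natural policy gradient (Kakade, 2002).

A *run* is a continuously differentiable curve in $\Theta$ with $\dot\theta_t=\alpha_tw_t$, where $w_t$ satisfies Equation 2 and $\alpha_t>0$. The factor $\alpha_t$ allows for normalized updates, and it is constant in our lower bounds. Equation 2 is covariant, so a smooth change of coordinates maps runs to runs. The *loss* of a run is

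$$\sup_{t\le t'}\ \big(\bar J(\theta_t)-\bar J(\theta_{t'})\big).$$

It vanishes when $\gamma=1$. If it is at most $\delta$, then the current policy is always within $\delta$ of the best policy visited so far.

Baxter & Bartlett (2001) and Kakade (2001) bounded the error in $g_\gamma$ in terms of mixing. Thomas (2012) gave a sufficient condition for $w$ to be the average reward natural gradient. Nota & Thomas (2020) then showed, for episodic problems, that the biased update need not be a gradient and can lead to a pessimal policy. Their pessimal example uses a horizon that is short relative to the delay of the reward. Wang et al. (2025) proved global convergence for tabular policies, and approximate stationarity along a subsequence for general policies.

The closest work is that of Tadić & Doucet (2017). They used the quantitative Sard theorem of Yomdin (1983) and Łojasiewicz inequalities to analyze biased stochastic gradient search. For analytic policies and iterates that stay in a compact set, their Theorem 4.1 places the limiting average reward within $K(1-\gamma)$ of a critical value. The constant $K$ depends on the Łojasiewicz constants of the particular MDP, so it does not give a rule for selecting $\gamma$. Bolte et al. (2024) developed related results for nonsmooth objectives.

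We take from this line of work the observation that a biased ascent can descend only through near-critical values. What remains is to bound those values uniformly over MDPs, and to decide whether the bias caused by discounting can actually drive a run through them.

## 4. Choosing γ

Throughout, $H=1/(1-\gamma)$. We begin with the guarantee.

**Theorem 1.** *Let the MDP be $\tau$-mixing, let $\mu$ be regular with $n$ parameters and width $D$, and let $\gamma\in[0,1)$. Every run has loss at most*

$$\frac{\tau^{1+n/2}}{H}\Big(CD\sqrt n\,\log 2H\Big)^{n+1}.$$

The next result shows that the exponent $1+n/2$ is correct for every $n$.

**Theorem 2.** *For each $\delta\in(0,1)$ there is a $c_\delta>0$ with the following property. Let $n\ge1$, $\tau\ge2$, and $\gamma\in(0,1)$, and suppose that $q=c_\delta\tau/(n^3\log\tau)\ge1$. There is a $\tau$-mixing MDP, with an $n$-parameter aggregated softmax policy, on which the run from the uniform policy satisfies*

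$$\bar J(\theta_0)-\bar J(\theta_t)\ge(1-\delta)\min\Big\{1,\frac{\tau q^{n/2}}{H}\Big\}\quad\text{for all large }t.$$

In particular, if $H\le\tau q^{n/2}$, then the average reward starts at $1-\delta$ or more and eventually stays at $\delta$ or less. Theorem 2 requires $\tau$ to be large compared with $n$, and its MDPs can have many states. Our third result treats the opposite regime.

**Theorem 3.** *There is an absolute constant $c_0\in(0,1/2)$ such that the following holds for every $\gamma<1$ sufficiently close to one. There is a $1$-mixing MDP with an aggregated softmax policy, having*

$$n=(2+o(1))\frac{\log H}{\log\log H}$$

*parameters and $O(n^4)$ states, on which every run from a nonempty open set of policies satisfies $\limsup_t\bar J(\theta_t)-\liminf_t\bar J(\theta_t)\ge c_0$.*

Consider all $\tau$-mixing MDPs and all aggregated softmax policies with at most $n$ parameters. The *safe horizon* $H_\delta(n,\tau)$ is the infimum of those $H_0\ge1$ for which every run with $H\ge H_0$ has loss at most $\delta$.

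**Corollary 1.** *(a) Fix $n\ge1$ and $\delta\in(0,1)$. For large $\tau$, up to constants depending on $n$ and $\delta$,*

$$\tau^{1+n/2}(\log\tau)^{-n/2}\lesssim H_\delta(n,\tau)\lesssim\tau^{1+n/2}(\log\tau)^{n+1}.$$

*(b) Fix $\delta\in(0,c_0)$. For large $n$, uniformly in $\tau\ge1$, we have $\log H_\delta(n,\tau)=\Theta(n\log(n\tau))$.*

*Proof.* Both upper bounds follow from Theorem 1, because $(\log2H)^{n+1}/H$ decreases once $\log2H\ge n+1$. The lower bound in (a) follows from Theorem 2 with $(1-\delta)/2$ in place of $\delta$.

For (b), Theorem 3 gives $H_\delta(n,\tau)\ge n^{n/3}$ for large $n$, since a $1$-mixing MDP is $\tau$-mixing. This suffices when $\tau\le n^8$. When $\tau>n^8$, Theorem 2 with $\delta=1/2$ has $q\ge\sqrt\tau$, and it gives $H_\delta(n,\tau)\ge\tau^{n/4}$. □

## 5. Analysis of the Loss

The proof of Theorem 1 has three parts. The bias has size at most about $\tau^{3/2}/H$. The objective is close to a low-degree polynomial on each of about $\tau^{n/2}$ cells of diameter $\tau^{-1/2}$. Up to logarithmic factors, the near-critical values contributed by one cell have measure at most the bias times the diameter.

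Write $\|u\|_F^2=u^\top Fu$. For each state, a second-order expansion gives

$$\sum_a|\mu_{\theta+iy}(s,a)|=1+\tfrac12\sum_a\mu_\theta(s,a)(y\cdot\psi_{sa})^2+o(\|y\|^2).$$

Equation 1 therefore implies that $\|u\|_F\le2\|u\|$.

**Lemma 1.** *Let $g=\sum_{j\ge0}\kappa_j\mathrm E[\psi_0r_j]$, where $\kappa_0=1$ and $\kappa_j\in[0,1]$. For all $u\in\mathbb R^n$,*

$$|u\cdot(\nabla\bar J-g)|\le\epsilon\|u\|_F,\qquad \epsilon=\sqrt\tau\sum_{k\ge0}2^{-k}\max_{k\tau<j\le(k+1)\tau}(1-\kappa_j).$$

*Moreover, if $Fw=g$ and $\nabla\bar J\cdot w\le0$, then $\|\nabla\bar J\|\le4\epsilon$.*

*Proof.* Extend the stationary trajectory to negative times, and let

$$M_k=\sum_{k\tau<j\le(k+1)\tau}(1-\kappa_j)\,u\cdot\psi_{-j}.$$

By stationarity and the Markov property,

$$u\cdot(\nabla\bar J-g)=\sum_{k\ge0}\mathrm E\Big[M_k\big(\mathrm E[r_0\mid s_{-k\tau}]-\bar J\big)\Big].$$

Mixing bounds the term in parentheses by $2^{-k}$ in absolute value. The terms $u\cdot\psi_{-j}$ are martingale differences, so they are orthogonal, and each has second moment $\|u\|_F^2$. The Cauchy–Schwarz inequality gives the first claim.

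Taking $u=w$ gives

$$\nabla\bar J\cdot w\ge\|w\|_F^2-\epsilon\|w\|_F.\tag{3}$$

If the left side is nonpositive, then $\|w\|_F\le\epsilon$. Hence $u\cdot\nabla\bar J\le u^\top Fw+\epsilon\|u\|_F\le4\epsilon\|u\|$ for all $u$. □

For $\kappa_j=\gamma^j$, the inequality $1-\gamma^j\le j/H$ gives $\epsilon\le4\tau^{3/2}/H$.

**Lemma 2.** *Let $r=1/(36\sqrt\tau)$. For each $\theta\in\Theta$, the objective $\bar J$ extends holomorphically to the complex ball $\|z-\theta\|<r$, and $|\bar J|\le11$ there.*

*Proof.* On the ball $\|z-\theta\|<1/\sqrt\tau$, Equation 1 shows that each row of $P_z^\tau$ sums to one and has $\ell_1$ norm at most $\exp(2)<8$. Each row of $P_z^\tau-P_\theta^\tau$ is thus holomorphic, has $\ell_1$ norm at most $9$, and vanishes at $\theta$. Apply the Schwarz lemma along complex lines to linear functionals of the row. This bounds its $\ell_1$ norm by $9\sqrt\tau\|z-\theta\|$, which is at most $1/4$ when $\|z-\theta\|<r$.

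Mixing gives $\|uP_\theta^\tau\|_1\le\frac12\|u\|_1$ for every real row vector $u$ with sum zero. The same holds for complex $u$, by applying it to $\operatorname{Re}(\zeta u)$ and averaging over $|\zeta|=1$. So, for $\|z-\theta\|<r$,

$$\|uP_z^\tau\|_1\le\tfrac34\|u\|_1\quad\text{whenever }\textstyle\sum_su(s)=0.$$

Let $\nu_k(z)$ be a fixed row of $P_z^{k\tau}$. Then $\|\nu_{k+1}-\nu_k\|_1\le\frac94(\frac34)^k$. The rows converge uniformly to a holomorphic limit of $\ell_1$ norm at most $10$, which is the stationary distribution when $z$ is real. By Equation 1, the mean reward at each state extends holomorphically with modulus at most $1.1$. The inner product of these two vectors is the required extension. □

The next lemma is an explicit form of Yomdin's theorem for polynomials. It is proved in the appendix.

**Lemma 3.** *Let $p$ be a real polynomial of degree at most $d$ in $m$ variables, where $d\ge1$, and let $\eta>0$. The set $\{p(x):\|x\|\le2,\ \|\nabla p(x)\|\le\eta\}$ has Lebesgue measure at most $20m(2d)^m\eta$.*

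*Proof of Theorem 1.* For $\eta>0$, let $\Delta_\eta=\{\bar J(\theta):\theta\in\Theta,\ \|\nabla\bar J(\theta)\|\le\eta\}$. We first show that its outer measure satisfies

$$|\Delta_\eta|\le\eta\,\tau^{(n-1)/2}\Big(CD\sqrt n\,\log(2+\sqrt\tau/\eta)\Big)^{n+1}.\tag{4}$$

Cover $\Theta$ by at most $(145D\sqrt{n\tau})^n$ cubes of diameter at most $r/4$. In each cube that meets $\Theta$, choose a point $\theta^\circ\in\Theta$, and set $f(x)=\bar J(\theta^\circ+rx/4)$. The cube corresponds to a subset of $\|x\|\le1$.

By Lemma 2 and Cauchy's estimate, the homogeneous part of $f$ of degree $j$ has modulus at most $11(\|x\|/4)^j$. Let $p$ be the Taylor polynomial of $f$ of degree $d=\lceil\log_2(2+\sqrt\tau/\eta)\rceil$, and let $h=11\cdot2^{-d}$. Then $|f-p|\le h$ on the complex ball of radius two. Cauchy's estimate gives $\|\nabla f-\nabla p\|\le h$ on the real unit ball.

Each value in $\Delta_\eta$ contributed by this cube is therefore a value of the polynomial $p(x)+hy$ at a point with $\|x\|\le1$ and $|y|\le1$. At that point, the gradient of this polynomial has norm at most $r\eta/4+2h\le23\eta/\sqrt\tau$. Applying Lemma 3 with $m=n+1$ and summing over the cubes proves Equation 4.

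Now suppose that $t<t'$ and $\bar J(\theta_{t'})<c<\bar J(\theta_t)$. At the first time after $t$ at which the run reaches the value $c$, the derivative of $\bar J$ along the run is nonpositive. Lemma 1 shows that $c\in\Delta_\eta$, where $\eta=16\tau^{3/2}/H$. The loss is thus at most $|\Delta_\eta|$, and Equation 4 completes the proof. □

The same proof applies to other weights $\kappa_j$. Taking $\kappa_j=1$ for $j\le k\tau$ and $\kappa_j=0$ afterward gives $\epsilon=2^{1-k}\sqrt\tau$. The loss is then at most $2^{-k}\tau^{n/2}(CDk\sqrt n)^{n+1}$, which yields the following.

**Corollary 2.** *Under the assumptions of Theorem 1, replace the discounted return by the undiscounted sum $r_0+\dots+r_{k\tau}$. If $\delta\in(0,1)$ and $k\ge Cn\log(2nD\tau/\delta)$, then every run has loss at most $\delta$.*

These bounds also hold for discrete updates that remain in $\Theta$, provided that $\Theta$ is compact and convex, $F$ is nonsingular, and the steps are sufficiently small. Indeed, $\nabla\bar J\cdot w>0$ on the compact set where $\|\nabla\bar J\|\ge5\epsilon$. By uniform continuity, the linear interpolation of the iterates can descend only through $\Delta_{5\epsilon}$.

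## 6. Unlearning

Both lower bounds use the following family of MDPs.

A *test* consists of a word $o_1\dots o_L$ over $\{1,\dots,n\}$ and a payoff $R:\{-1,1\}^L\to[0,1]$. Fix a distribution over finitely many tests and a number $\beta\in(0,1)$. The MDP draws a test and passes through $L$ decision states with zero reward. The $l$th belongs to group $o_l$ and asks for an action $a_l\in\{-1,1\}$. The state records the test, the position, and whatever is needed to compute $R$.

The MDP then stays in a payment state with reward $R(a_1,\dots,a_L)$ per step. Payment states form a group with one action. At every step, with probability $1-\beta$, the transition is replaced by a restart with a new test. Hence the MDP is $\tau$-mixing whenever $\beta^\tau\le1/2$.

As policy coordinates we use the mean actions $x_i\in(-1,1)$ of the $n$ groups. The uniform policy is $x=0$.

**Lemma 4.** *Take expectations over one test and its actions, and let $\psi_l$ be the score of $a_l$. For $\gamma\in(0,1)$,*

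$$\bar J=\mathrm E[\beta^LR],\qquad g_\gamma=c_\gamma\,\mathrm E\Big[\beta^L\sum_{l=1}^L\gamma^{L-l}\psi_lR\Big],\qquad w_i=\frac{1-x_i^2}{d_i}\,(g_\gamma)_i.$$

*Here $c_\gamma=\gamma(1-\beta)/(1-\beta\gamma)$, and $d_i=(1-\beta)\mathrm E\sum_{l:o_l=i}\beta^{l-1}$ is the frequency of group $i$, assumed to be positive.*

*Proof.* The time since the last restart equals $j$ with probability $(1-\beta)\beta^j$. This gives $\bar J$ and $d_i$, and shows that $F=\operatorname{diag}(d_i/(1-x_i^2))$.

Rewards after the next restart are independent of the current action, so they do not contribute to $g_\gamma$. Seen from decision $l$, the payments before that restart have expected total discount $(\beta\gamma)^{L-l+1}/(1-\beta\gamma)$. Multiplying by $(1-\beta)\beta^{l-1}$ and summing over $l$ gives $g_\gamma$. □

For a fixed test, $\mathrm E[\psi_lR]$ is the derivative of the expected payoff with respect to the mean of $a_l$ alone, placed in coordinate $o_l$. Discounting gives these derivatives unequal weights. A payoff that is antisymmetric in time can therefore move the policy without contributing to $\bar J$. This is the effect behind the two-step example of Nota & Thomas (2020).

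We use it to push the policy along a very long curve on which $\bar J$ falls slowly. The geometry is inspired by Whitney's (1935) function that varies along a curve of critical points, and by the path-following fields of Hirsch et al. (1989).

*Proof of Theorem 2.* It suffices to prove the bound with $1-4\delta$ in place of $1-\delta$, for $\delta<1/4$. For a large absolute constant $C_0$, set

$$\beta=1-\frac1\tau,\qquad m=\Big\lfloor\frac{\delta\tau}{3n}\Big\rfloor,\qquad \ell=C_0n\sqrt{\frac{\log m}{m}},\qquad k=\Big\lfloor\frac1{300\ell}\Big\rfloor.$$

Let $K$ be a large constant depending only on $\delta$. If $c_\delta$ is small enough, then $q\ge1$ implies

$$m\ge\max\{n,K\},\qquad nm\ge\delta\tau/6,\qquad k\ge K\sqrt q.\tag{5}$$

**The curve.** Take a Hamiltonian path through an $n$-dimensional grid with $k^n$ vertices and spacing $10\ell$. Within distance $3\ell$ of each corner, replace the corner by a smooth convex planar arc of curvature at most $1/\ell$. Parameterize the result by arc length as $\Gamma:[-2\ell,N+2\ell]\to\mathbb R^n$, and translate it so that $\Gamma(0)=0$. Each edge keeps a straight part of length at least $4\ell$, and so

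$$\ell k^n\le N\le10\ell k^n\le m^{n/2}.$$

The spacing and the curvature bound ensure that the normal tube

$$T=\{\Gamma(u)+e:\ -2\ell<u<N+2\ell,\ e\perp\Gamma'(u),\ \|e\|<\ell/2\}$$

is embedded. It lies in $[-1/20,1/20]^n$. On $T$, both $u$ and $e$ are smooth functions of $x$, with

$$\nabla u=\frac{\Gamma'(u)}{1-e\cdot\Gamma''(u)},\qquad \nabla\tfrac12\|e\|^2=e.\tag{6}$$

Let $T_0$ be the compact part of $T$ where $-\ell\le u\le N+\ell$ and $\|e\|\le\ell/4$. The open ball of radius $\ell/4$ about any point of $T_0$ lies in $T$.

Let $b\in(0,1]$ be chosen below, and let $\operatorname{clip}_I$ denote projection onto the interval $I$. On $T$, define

$$f(x)=b\operatorname{clip}_{[0,1]}\Big(1-\frac uN\Big),\qquad V(x)=\operatorname{clip}_{[-1,1]}\Big(\frac{N-u}{\ell}\Big)\Gamma'(u)-\frac{4e}{\ell}.$$

Set both to zero outside $T$. Then $\|V\|\le3$. Along segments in $T$, the function $f$ is $(2b/N)$-Lipschitz and $V$ is $(16/\ell)$-Lipschitz.

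**The MDP.** Draw a uniformly random cyclic shift of $1,\dots,n$, and repeat it $3m$ times. Divide this word into three blocks of length $nm$. Let $Z$, $X$, and $Y$, in that order, be the vectors of empirical mean actions in the three blocks. The payoff is

$$R=\delta+(1-2\delta)f(Z)+\frac{\delta}{3\sqrt n}\sum_{i=1}^nV_i(Z)\operatorname{sign}(Y_i-X_i)\ \in[0,1].$$

Write $\bar f(x)=\mathrm Ef(Z)$ and $\bar V(x)=\mathrm EV(Z)$. The blocks are independent and identically distributed, so

$$\bar J=\beta^{3nm}\big(\delta+(1-2\delta)\bar f\big),\qquad \beta^{3nm}\ge1-\delta.\tag{7}$$

The random shift makes all $d_i$ equal. It also gives every group the same average discount weight within a block. The weights of the three blocks are in the ratio $\gamma^{2nm}:\gamma^{nm}:1$.

The total score of group $i$ in the last block is $m(Y_i-x_i)/(1-x_i^2)$. Exchanging $X$ and $Y$ shows that

$$m\,\mathrm E[(Y_i-x_i)\operatorname{sign}(Y_i-X_i)]=\tfrac m2\,\mathrm E|Y_i-X_i|=:B(x_i),$$

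and that the corresponding expression for the middle block is $-B(x_i)$. By Lemma 4, after a constant rescaling of time, the run satisfies

$$\dot x_i=(1-2\delta)\gamma^{2nm}(1-x_i^2)\,\partial_i\bar f(x)+\frac{\delta(1-\gamma^{nm})}{3\sqrt n}B(x_i)\bar V_i(x).\tag{8}$$

**The second term dominates.** The central limit theorem and uniform integrability give $B(x_i)/\sqrt{m/\pi}\to\sqrt{1-x_i^2}$ as $m\to\infty$, uniformly for $|x_i|\le1/20$. For large $K$, this ratio lies in $[0.99,1.01]$.

For $x\in T_0$, we have $\mathrm E\|Z-x\|^2\le n/m$. For large $C_0$, Hoeffding's inequality gives

$$\Pr(\|Z-x\|\ge\ell/4)\le2n\exp\Big(-\frac{m\ell^2}{32n}\Big)\le m^{-n-3}.$$

Using the Lipschitz bounds off this event, and recalling that $N\le m^{n/2}$, we obtain

$$\|\bar V(x)-V(x)\|\le\frac{16}{\ell}\sqrt{\frac nm}+6m^{-n-3}\le\frac1{100},\qquad \sqrt{\mathrm E(f(Z)-f(x))^2}\le\frac{3b}N\sqrt{\frac nm}.$$

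The score of the first block has mean zero and covariance at most $\frac43mI$. The second inequality and the Cauchy–Schwarz inequality therefore give

$$\|\nabla\bar f(x)\|\le4b\sqrt n/N,\qquad |\bar f(x)-f(x)|\le b\ell/N\le bk^{-n}.\tag{9}$$

Now choose

$$\sigma=\frac{\delta(1-\gamma^{nm})\sqrt{m/\pi}}{3\sqrt n},\qquad b=\min\Big\{1,\frac{\sigma N}{100\sqrt n}\Big\}.$$

On $T_0$, Equation 8 then takes the form $\dot x=\sigma(V(x)+\xi(x))$, where $\|\xi\|\le0.04+0.03+0.01<0.1$.

**The run.** Where $\|e\|=\ell/4$, we have $e\cdot\dot x\le-0.9\sigma\|e\|<0$. By Equation 6, $\dot u\ge0.7\sigma$ where $u\le N-\ell$, and $\dot u<0$ where $u=N+\ell$. So the run from $x=0$ stays in $T_0$, reaches $u=N-\ell$ in finite time, and never returns below that value.

By Equation 9, $\bar f$ starts at $b(1-k^{-n})$ or more and is eventually at most $2bk^{-n}$. For large $K$, Equation 7 shows that the drop in $\bar J$ is at least

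$$(1-\delta)(1-2\delta)(1-3k^{-n})\,b\ge(1-4\delta)\,b.$$

It remains to bound $b$. We have $1-\gamma^{nm}\ge\frac12\min\{1,nm/H\}$ and $\ell\sqrt m\ge n$. Hence

$$\frac{\sigma N}{100\sqrt n}\ge\frac{\delta k^n}{1100}\min\Big\{1,\frac{nm}H\Big\}\ge\min\Big\{1,\frac{\tau q^{n/2}}H\Big\},$$

where the last step uses Equation 5 with $K\ge6600/\delta^2$. □

## 7. Oscillation

When $\tau=1$, the MDP has no time to estimate the policy from its actions. We instead arrange the parameters as a train of gears. The objective depends mainly on the first gear, and each gear turns many times for one turn of its predecessor. A tiny torque on the last gear, supplied by the bias, then turns the first. Chained penalties of this kind also appear in Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban & Overton, 2012).

*Proof of Theorem 3.* Let $G$ be the least positive integer with $(G-1)!\ge200^GH$, so that $G=(1+o(1))\log H/\log\log H$. Take $n=2G$ and $\beta=1/2$. Gear $j$ consists of two groups, with mean actions $x_j$ and $y_j$. Set $z_j=20(x_j+iy_j)$, and identify $\mathbb C$ with the Euclidean plane.

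For a small absolute constant $c_0$, define

$$k_j=j+200,\qquad c_j=\frac{100c_{j-1}}{k_j},\qquad e_j=z_j^{k_j}-z_{j+1}\qquad(1\le j<G).$$

Let $\sigma=100c_{G-1}$, and define the polynomial

$$U=c_0\operatorname{Re}z_1-\frac12\sum_{j=1}^{G-1}c_j|e_j|^2-\frac\sigma4\big(|z_G|^2-1\big)^2.$$

Notice that $c_j\le c_{j-1}/2$, that $c_j\le c_0100^j/j!$, and that $\sigma\le c_02^{-G}/H$.

**The MDP.** We use three kinds of tests.

The first kind realizes $\nabla U$. Consider a monomial of $U$ in the real variables $x_j,y_j$, with coefficient $c$ and degree $L\ge1$. Its word is a uniformly random cyclic shift of the list of its variables, repeated according to their exponents. Its payoff is $(1+\operatorname{sign}(c)\prod_la_l)/2$. Its total probability is

$$2^{L+1}|c|/\lambda_L,\qquad\text{where }\ \lambda_L=\frac1L\sum_{l=0}^{L-1}\gamma^l.$$

For large $H$, we have $\lambda_L\ge1-L/H\ge1/2$. The shift gives every letter the average discount weight $\lambda_L$. By Lemma 4, these tests contribute exactly the gradient of the monomial to $g_\gamma/c_\gamma$. To $\bar J$ they contribute a constant plus the monomial divided by $\lambda_L$.

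The second kind supplies the torque. With probability $p=3200\sigma H$, use the word $x_Gy_G$ with payoff $(1+a_1a_2)/2$. With the same probability, use $y_Gx_G$ with payoff $(1-a_1a_2)/2$. Together these add a constant to $\bar J$, and they add $\frac{p}{8H}(-y_G,x_G)$ to $g_\gamma/c_\gamma$. In the coordinate $z_G$, this covector is $\sigma iz_G$.

We check that these probabilities are small. The polynomial $|e_j|^2$ has degree $2k_j$, and the absolute values of its coefficients sum to at most $4\cdot40^{2k_j}$. The tests for the $j$th penalty therefore have total probability at most

$$8\cdot80^{2k_j}c_j\le8c_0\,80^{2j+400}\,100^j/j!\le Cc_02^{-j}.$$

The linear term uses probability at most $Cc_0$. The last penalty and the torque use at most $Cc_02^{-G}$. Fix $c_0<1/2$ so small that, for every $j$, the tests involving gear $j$ have total probability at most $2^{-j}/8$. Their contribution to the frequency of either group of gear $j$ is then also at most $2^{-j}/8$.

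The third kind consists of one-letter tests with payoff zero, which raise each of these frequencies to exactly $2^{-j}/8$. They use total probability at most $1/2$. Give the remaining probability to the empty word with payoff zero.

The MDP is $1$-mixing. The polynomial $U$ has $O(G^2)$ monomials, each with $O(G)$ shifts and $O(G)$ positions. Only the running product of the actions must be recorded, so there are $O(n^4)$ states.

For each monomial, $|c|(1/\lambda_L-1)\le2L|c|/H$, which is at most its probability divided by $H$. Thus

$$|\bar J-U-\text{constant}|\le1/H.\tag{10}$$

**An invariant region.** Set $e_0=1$. By Lemma 4, after a constant rescaling of time, a run satisfies $\dot z_j=2^jW_jf_j$. Here $W_j=\operatorname{diag}(1-x_j^2,1-y_j^2)$, and

$$f_j=-c_jv_j+c_{j-1}e_{j-1},\qquad v_j=k_j\,\overline{z_j}^{\,k_j-1}e_j\qquad(j<G),$$

$$f_G=\sigma\big(iz_G-(|z_G|^2-1)z_G\big)+c_{G-1}e_{G-1}.$$

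Let $\Omega$ be the set where $\big||z_G|^2-1\big|\le1/4$ and $|e_j|\le1/4$ for $1\le j<G$. Its interior contains the point at which every $z_j=1$.

On $\Omega$, downward induction on $j$ gives $|z_j|\in[3/4,5/4]$ for all $j$, and $|z_j|^{k_j}\in[1/2,3/2]$ for $j<G$. It follows that $|z_j|^{k_j-1}\in[1/2,3/2]$, that the diagonal entries of $W_j$ lie in $[0.99,1]$, and that $|f_j|\le150c_{j-1}$ for all $j$.

On the face $|e_j|=1/4$, we have $|v_j|\ge k_j/8>25$ and $c_{j-1}=k_jc_j/100\le0.08c_j|v_j|$. Therefore

$$\frac{d}{dt}\frac{|e_j|^2}{2}=\langle v_j,\dot z_j\rangle-\langle e_j,\dot z_{j+1}\rangle\le2^jc_j\big(-0.99|v_j|^2+0.08|v_j|^2+75\big)<0.$$

For the last gear,

$$\dot z_G=2^G\sigma\big(iz_G-(|z_G|^2-1)z_G+\xi\big),\qquad|\xi|\le0.03.$$

Since $|z_G|>0.86$ on $\Omega$, the radial velocity points strictly inward on both faces $|z_G|^2=1\pm1/4$. Hence a run that starts in $\Omega$ stays in $\Omega$.

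**The run.** The last equation also bounds the angular velocity of $z_G$ below by a positive constant, so $\arg z_G\to\infty$. On $\Omega$, we have $|z_j^{k_j}/z_{j+1}-1|\le1/3$. For continuous choices of the arguments, $k_j\arg z_j-\arg z_{j+1}$ therefore stays bounded. By downward induction, $\arg z_1\to\infty$.

So $\operatorname{Re}z_1\ge3/4$ and $\operatorname{Re}z_1\le-3/4$ both occur at arbitrarily late times. On $\Omega$, the penalties in $U$ total at most $c_0/32+\sigma/64\le c_0/16$. By Equation 10,

$$\limsup_t\bar J(\theta_t)-\liminf_t\bar J(\theta_t)\ge\tfrac32c_0-\tfrac1{16}c_0-2/H\ge c_0$$

for large $H$. □

## 8. Discussion and Conclusion

The average reward interpretation proposed by Thomas (2012) holds in a uniform sense. For regular policies and mixing MDPs, a horizon depending only on $n$, $\tau$, $D$, and the tolerance makes every run nearly monotone. No realizability or state coverage assumption is needed. However, in the worst case this horizon grows at least exponentially with the number of parameters.

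Corollary 2 locates the cause in the shape of the discount. Geometric weights distort even the rewards that arrive within one mixing time, so the bias falls only as $1/H$. Truncation leaves those rewards untouched, and its bias falls exponentially with the length of the window.

Our results have limits. They concern exact updates and do not address sampling noise. Theorem 1 bounds the reward that is given back, and does not say that a good policy is found. The bounds in Corollary 1(a) differ by logarithmic factors, and the constant $c_0$ is very small.

The lower bounds also use MDPs designed for the given $\gamma$, and the losses accumulate slowly. With $\alpha_t=1$, Equation 3 shows that losing $\delta$ takes time at least $\delta H^2/(4\tau^3)$. A moderate horizon can therefore be adequate for a run of limited duration while failing under continued learning. It would be useful to know which structural properties of an MDP exclude long, nearly flat paths of the kind constructed here.

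## References

Baxter, J. and Bartlett, P. L. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

Bolte, J., Le, T., Moulines, E., and Pauwels, E. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

D'Acunto, D. and Kurdyka, K. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bulletin of the London Mathematical Society*, 38:951–965, 2006.

Gürbüzbalaban, M. and Overton, M. L. On Nesterov's nonsmooth Chebyshev–Rosenbrock functions. *Nonlinear Analysis*, 75:1282–1289, 2012.

Hirsch, M. D., Papadimitriou, C. H., and Vavasis, S. A. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

Kakade, S. Optimizing average reward using discounted rewards. In *Proceedings of the 14th Annual Conference on Computational Learning Theory*, 2001.

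Kakade, S. A natural policy gradient. In *Advances in Neural Information Processing Systems 14*, 2002.

Nota, C. and Thomas, P. S. Is the policy gradient a gradient? In *Proceedings of the 19th International Conference on Autonomous Agents and Multiagent Systems*, 2020.

Peters, J. and Schaal, S. Natural actor-critic. *Neurocomputing*, 71:1180–1190, 2008.

Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems 12*, 2000.

Tadić, V. B. and Doucet, A. Asymptotic bias of stochastic gradient search. *Annals of Applied Probability*, 27(6), 2017. arXiv:1709.00291.

Thomas, P. S. Bias in natural actor-critic algorithms. Technical Report UM-CS-2012-018, University of Massachusetts Amherst, 2012.

Wang, W., Zhou, X., He, J., and Duan, X. Analysis of on-policy policy gradient methods under the distribution mismatch. arXiv:2503.22244, 2025.

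Whitney, H. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517, 1935.

Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.

## Appendix: Proof of Lemma 3

We adapt the method of D'Acunto & Kurdyka (2006), which selects a point of small gradient on each level set and bounds the length of the resulting curve.

Define $\Phi:\mathbb R^m\times\mathbb R\to\mathbb R^m$ by

$$\Phi(x,\lambda)=x+\frac{\nabla\big(\|\nabla p\|^2\big)(x)}{2\eta^2}-\lambda\nabla p(x).$$

By Sard's theorem, $\Phi$ has a regular value $a$ with $\|a\|\le1$. Then $Z=\Phi^{-1}(a)$ is empty or is a smooth one-dimensional manifold. Let

$$q(x)=\|\nabla p(x)\|^2/\eta^2+\|x-a\|^2,\qquad Z_0=\{(x,\lambda)\in Z:q(x)\le10\}.$$

Let $c$ be a regular value of $p$ that belongs to the set in the lemma. The function $q$ is coercive, so it attains a minimum on $\{p=c\}$. This minimum is at most $1+3^2=10$. The Lagrange condition at a minimizer is $\Phi(x,\lambda)=a$. Hence $c$ is a value of $p$ on $Z_0$.

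The critical values of $p$ have measure zero. The measure in the lemma is therefore at most

$$\int_{Z_0}|dp|\le\sqrt{10}\,\eta\sum_{i=1}^m\int_{Z_0}|dx_i|=\sqrt{10}\,\eta\sum_{i=1}^m\int_{a_i-\sqrt{10}}^{a_i+\sqrt{10}}\#\big(Z_0\cap\{x_i=t\}\big)\,dt.$$

Almost every $t$ is a regular value of $x_i$ on $Z$. For such $t$, the points being counted are nondegenerate solutions of $\Phi=a$ and $x_i=t$. This system has $m+1$ unknowns, $m$ equations of degree at most $2d$, and one linear equation. By Bézout's theorem, it has at most $(2d)^m$ nondegenerate solutions. The right side is thus at most $20m(2d)^m\eta$. □
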